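# Nudging Induced Neural Networks with Partial Observations: A Sharp Convergence Criterion and a Three-Sensor Feedback for Lorenz 96

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known error estimate for nudging induced neural networks (NINNs) has the unknown error on both sides unless the whole state is observed. We prove a closed estimate for partial and noisy observations: the error decays exponentially to a level that is linear in the noise and in the network error. The condition we impose on the dynamics is shown to be necessary for frequent observations. For Lorenz 96 with $d$ sites it holds with $\lfloor d/2\rfloor+1$ sensors, where earlier long-time guarantees use $2d/3$. When $d\ge8$ is a multiple of four and the forcing is at least $9$, we determine all sensor sets that work for every solution, and this number is the exact minimum. Finally, we construct a new feedback target that needs only three sensors in any dimension, for solutions that regularly leave a neighbourhood of the coordinate hyperplanes.

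## 1. Introduction

The layers $w_{\ell+1}=w_\ell+\tau\sigma(W_\ell w_\ell+b_\ell)$ of a residual network (ResNet) form an Euler scheme for an ODE [6]. Tools for controlling ODEs can therefore be used inside a trained network. One such tool is nudging [3], which tracks a solution of

$$\partial_tu=f(u) \tag{1.1}$$

by relaxing a copy of the model towards observations $Pu$.

Antil, Löhner and Price [2] put this feedback into the hidden layers of a ResNet that has learned one time step of (1.1), and called the result a NINN. Their main theorem bounds the error $e^k$ after $k$ steps by

$$|e^k|^2\le4\epsilon_{NN}+\frac{8K_{out}^2}{(1-\alpha)^2}\max_t|\epsilon_1|^2+2^{-k}|e^0|^2. \tag{1.2}$$

Here $\epsilon_{NN}$ is the squared one-step error of the network, and $\alpha<1$ comes from a hypothesis on the unknown hidden error. The term $\epsilon_1$ is bounded by a multiple of $|(I-P)e^k|$. Substituting that bound puts $\sup_k|(I-P)e^k|^2$ on the right, with a coefficient at least eight times the squared Lipschitz constant of the network. So (1.2) does not give convergence from partial observations.

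Closed estimates have since been obtained for other algorithms with learned models. They assume a one-step contraction for 3DVar [1], a squeezing inequality for ensemble Kalman filters [14], or an interpolant close to the identity for continuous nudging [10]. For Lorenz 96 with fixed sensors, the long-time results known to us observe two of every three sites [9, 14]. Paulin, Jasra, Crisan and Beskos [11, 12] showed that three adjacent sites identify a state with nonzero components. Their estimators use the exact model on a fixed time window.

We prove three results.

1. NINNs with frequent observations satisfy a closed estimate exactly when the unobserved variables are stable once the observed ones are prescribed (Theorem 4.6). Neither $\epsilon_1$ nor $\alpha$ appears. This notion of stability goes back to Pecora and Carroll [13].
2. For a range of Lorenz 96 parameters that includes the values $d=40$, $F=10$ of [2], we find all sensor sets for which every solution has this property (Theorem 5.4). At these values the minimum is 21 sensors, whereas squeezing in the Euclidean norm requires at least 27.
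3. An explicit change of the feedback target reduces the number of sensors to three, with any prescribed exponential rate (Theorem 5.6 and Corollary 5.7). This covers almost every solution for each ergodic measure that is not carried by a coordinate hyperplane.

**Outline:** Section 2 fixes notation and section 3 recalls the two types of NINNs. Section 4 contains the error analysis. Section 5 treats the Lorenz systems.

## 2. Objectives and Definitions

### 2.1. Nudging

Let $f\in C^2(\mathbb R^d;\mathbb R^d)$, and let $u$ be a bounded solution of (1.1) on $[0,\infty)$. The norm $|\cdot|$ on $\mathbb R^d$ may be the Euclidean or the maximum norm. Let $P$ be the projection onto the observed coordinates and $Q=I-P$. For a step $h>0$, put $t_k=kh$ and $u^k=u(t_k)$, and let $S$ be the time-$h$ map. The data satisfy

$$y^k\in\operatorname{ran}P,\qquad|y^k-Pu^k|\le\eta.$$

For an estimate $\hat u^k$ of $u^k$ we write $e^k=\hat u^k-u^k$, $p^k=Pe^k$ and $q^k=Qe^k$.

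Fix any $r>0$ and a closed ball $D$ containing all points within $4r$ of the orbit. Let $\Lambda\ge1$ be a Lipschitz constant of $f$ on $D$. Composing $f$ with the radial or coordinatewise retraction onto $D$, we may assume that $f$ is globally $\Lambda$-Lipschitz. Trajectories inside $D$ are unaffected.

Let $\Phi(t,s)$ be the solution operator of

$$\partial_tq=Q\big[f(u(t)+q)-f(u(t))\big],\qquad q\in\operatorname{ran}Q. \tag{2.1}$$

**Definition 2.1 (Conditional stability).** The solution $u$ is *conditionally stable* with constants $M\ge1$, $\gamma>0$ and $0<r_0\le r/M$ if

$$|\Phi(t,s)q|\le Me^{-\gamma(t-s)}|q|\qquad\text{for all }t\ge s\ge0,\ |q|\le r_0.$$

### 2.2. DNN Structure

As in [2], the trained network is

$$\mathcal N(x)=L_{out}v(h),\qquad\partial_tv=f_{NN}(v,t),\qquad v(0)=L_{in}(x). \tag{2.2}$$

The hidden space carries the Euclidean norm. The field $f_{NN}$ is continuous and $\widetilde K$-Lipschitz in $v$. The map $L_{in}$ is $K_{in}$-Lipschitz, $L_{out}$ is linear with norm $K_{out}$, and $K_L=K_{in}K_{out}$.

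Let $\chi$ be the projection onto the nudged neurons and $\chi'=I-\chi$. We require

$$\chi f_{NN}(w,t)=\chi f_{NN}(\chi w,t),\quad\chi'f_{NN}(w,t)=\chi'f_{NN}(\chi'w,t),\quad L_{out}\chi=EL_{out}, \tag{2.3}$$

where $E$ is a coordinate projection with $EP=P$. Both architectures of [2] satisfy (2.3). A ResNet with all neurons nudged has $E=I$. A system with one ResNet per output component, in which those of the observed components are nudged, has $E=P$.

## 3. NINNs

Each of the following methods from [2] computes $\hat u^{k+1}=L_{out}w(h)$ from $w(0)=L_{in}(\hat u^k)$.

### 3.1. Type 1 Methods

Choose a target $a^k\in\mathbb R^d$, let $v$ solve (2.2) with $x=a^k$, and solve

$$\partial_tw=f_{NN}(w,t)-\mu\chi(w-v).$$

We set $\rho=K_Le^{(\widetilde K-\mu)h}$. Except in section 5.3, the target is that of [2], namely $a^k=y^k+Q\hat u^k$.

### 3.2. Type 2 Methods

The network is a system of scalar-output ResNets with $E=P$. Consider the ResNet of an observed component $i$. Let $\omega\ne0$ be its output weight and $\Psi_t$ its unnudged flow from time $t$ to time $h$. Its hidden state solves

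$$\partial_tw=f_{NN}(w,t)-\mu N(t)\,\omega/|\omega|^2,\qquad N(t)=\langle\omega,\Psi_t(w(t))\rangle-y_i^{k+1}.$$

The earlier datum $y^k$ is used in [2]. That choice is covered by adding $h\sup|\partial_tu|$ to $\eta$.

## 4. Error Analysis

We make two assumptions on the NINN. Neither involves its error.

**Assumption 4.1 (Accuracy).** There are $\epsilon_P,\epsilon_Q\ge0$ and $\kappa\in[0,1]$ such that, for all $k$ and $|z|\le2r$,

$$|P(\mathcal N-S)(u^k+z)|\le\epsilon_P+\kappa h|z|,\qquad|Q(\mathcal N-S)(u^k+z)|\le\epsilon_Q+\kappa h|z|.$$

A uniformly accurate network satisfies this with $\kappa=0$. If $\mathcal N-S$ is $\kappa h$-Lipschitz, one can take $\epsilon_P=\epsilon_Q=\epsilon_{NN}^{1/2}$, the error along $u$ alone. We put

$$\delta=\eta+\epsilon_P+\epsilon_Q/h.$$

**Assumption 4.2 (Gain).** For Type 1, $\rho\le1/2$ if $E=P$, and $\rho\le h$ otherwise. For Type 2, $f_{NN}$ is continuously differentiable in $w$, $\widetilde Kh\le1$ and $\mu h\ge3$.

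### 4.1. Type 1 and Type 2 Methods

**Lemma 4.3.** *For Type 1 with any target, the vector*

$$\hat u^{k+1}-E\mathcal N(a^k)-(I-E)\mathcal N(\hat u^k) \tag{4.1}$$

*lies in $\operatorname{ran}E$ and has norm at most $\rho|a^k-\hat u^k|$. For Type 2 under Assumption 4.2,*

$$Q\hat u^{k+1}=Q\mathcal N(\hat u^k),\qquad|P\hat u^{k+1}-y^{k+1}|\le\tfrac12|P\mathcal N(\hat u^k)-y^{k+1}|.$$

*Proof.* By (2.3), $\chi'w$ does not feel the feedback. Hence $(I-E)\hat u^{k+1}=(I-E)\mathcal N(\hat u^k)$ for both types.

For Type 1, the function $g=\chi(w-v)$ satisfies $|\partial_tg+\mu g|\le\widetilde K|g|$. Thus $|g(h)|\le e^{(\widetilde K-\mu)h}K_{in}|a^k-\hat u^k|$, and (4.1) equals $L_{out}g(h)$.

For Type 2, the identity $\partial_t\Psi_t+D\Psi_tf_{NN}=0$ gives

$$N'=-\mu N\,\langle\omega,D\Psi_t\,\omega\rangle/|\omega|^2.$$

Since $\|D\Psi_t-I\|\le e^{\widetilde K(h-t)}-1$, the quotient has integral at least $\int_0^h(2-e^{s/h})\,ds=(3-e)h$. So $|N(h)|\le e^{-3(3-e)}|N(0)|\le|N(0)|/2$ for each observed component. ∎

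**Lemma 4.4.** *Let Assumptions 4.1 and 4.2 hold, with $\Lambda h\le1/6$ and $\eta\le r$. Write $\Phi_k=\Phi(t_{k+1},t_k)$. There is $C_0=C_0(\Lambda)$ such that $|e^k|\le r$ implies*

$$|p^{k+1}|\le\tfrac34|p^k|+C_0(h|q^k|+\delta), \tag{4.2}$$

$$|q^{k+1}-\Phi_kq^k|\le C_0h\big(|p^k|+(h+\kappa)|q^k|+\delta\big). \tag{4.3}$$

*Proof.* Let $|z|\le2r$, and let $u(t)+z(t)$ solve (1.1) with $z(t_k)=z$. On $[t_k,t_{k+1}]$ we have $|z(t)|\le2|z|$, and so $|Pz(t)|\le|Pz|+2\Lambda h|z|$.

The difference $g(t)=Qz(t)-\Phi(t,t_k)Qz$ vanishes at $t_k$ and satisfies $|g'|\le\Lambda(|g|+|Pz(t)|)$. Gronwall's inequality and Assumption 4.1 give

$$|P(\mathcal N(u^k+z)-u^{k+1})|\le|Pz|+3\Lambda h|z|+\epsilon_P, \tag{4.4}$$

$$|Q(\mathcal N(u^k+z)-u^{k+1})-\Phi_kQz|\le2\Lambda h|Pz|+h(4\Lambda^2h+\kappa)|z|+\epsilon_Q. \tag{4.5}$$

For Type 1, the vector $z=a^k-u^k$ has $|Pz|\le\eta$ and $Qz=q^k$, and $|a^k-\hat u^k|\le|p^k|+\eta$. Lemma 4.3 and (4.4) give (4.2). For (4.3), apply (4.5) to this $z$ and to $z=e^k$, both of which have $Q$-part $q^k$. The $Q$-part of (4.1) vanishes if $E=P$, and is at most $h(|p^k|+\eta)$ otherwise.

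For Type 2, take $z=e^k$. Then (4.5) gives (4.3), and (4.4) gives

$$|p^{k+1}|\le\eta+\tfrac12\big(|p^k|+3\Lambda h(|p^k|+|q^k|)+\epsilon_P+\eta\big).$$

This implies (4.2) because $3\Lambda h\le1/2$. ∎

**Lemma 4.5.** *Under the hypotheses of Lemma 4.4, let $0<nh\le T$ and $A=\max_{k\le j<k+n}|e^j|\le r$. Then, with $C_T$ depending only on $\Lambda$ and $T$,*

$$|e^{k+n}-\Phi(t_{k+n},t_k)q^k|\le(3/4)^n|p^k|+C_T\big((h+\kappa)A+\delta\big).$$

*Proof.* By (4.2), $|p^j|\le(3/4)^{j-k}|p^k|+4C_0(hA+\delta)$ for $k\le j\le k+n$. This bounds $p^{k+n}$ and also gives

$$h\sum_{j=k}^{k+n-1}|p^j|\le4hA+4C_0T(hA+\delta).$$

Each $\Phi_j$ is $e^{\Lambda h}$-Lipschitz. So $|q^{k+n}-\Phi(t_{k+n},t_k)q^k|$ is at most $e^{\Lambda T}$ times the sum of the right sides of (4.3) over these $n$ steps. The claim follows. ∎

### 4.2. Convergence and Its Converse

**Theorem 4.6.** *Consider NINNs of either type that satisfy Assumptions 4.1 and 4.2.*

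*(i) Let $u$ be conditionally stable. There are $c,C>0$, depending only on $\Lambda,M,\gamma$, such that $h+\kappa\le c$, $\delta\le cr_0$ and $|e^0|\le r_0/(8M)$ imply*

$$|e^k|\le4Me^{-\gamma t_k/2}|e^0|+C\Big(\eta+\epsilon_P+\frac{\epsilon_Q}h\Big)\qquad\text{for all }k\ge0. \tag{4.6}$$

*The same holds from any later starting step.*

*(ii) Conversely, let $M\ge1$, $\gamma>0$ and $0<r_0\le r/(2M)$. Suppose there is a sequence of NINNs, along which $h,\kappa,\delta$ and a number $b$ tend to zero, with the following property. Whenever one of them is started at a step $k$ with $|e^k|\le r_0$,*

$$|e^j|\le Me^{-\gamma(t_j-t_k)}|e^k|+b\qquad\text{for all }j\ge k.$$

*Then $u$ is conditionally stable with constants $M,\gamma,r_0$.*

*Proof.* (i) Put $T=2\gamma^{-1}\ln(4M)$, $C=4C_{T+1}$ and $G_j=4Me^{-\gamma t_j/2}|e^0|+C\delta$. Choose $c$ so that

$$\Lambda c\le\tfrac16,\qquad\gamma c\le\ln\tfrac43,\qquad Cc\,e^{\gamma(T+1)/2}\le\tfrac12.$$

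Then $G_j\le r_0$. We prove $|e^j|\le G_j$ by induction, the case $j=0$ being clear.

Let $n=\min(j,\lceil T/h\rceil)$ and $k=j-n$. Lemma 4.5, Definition 2.1 and the inequality $(3/4)^n\le e^{-\gamma nh}$ give

$$|e^j|\le2Me^{-\gamma nh}|e^k|+\tfrac14CcG_k+\tfrac14C\delta.$$

Since $G_k\le e^{\gamma nh/2}G_j$, each of the last two terms is at most $G_j/4$. If $k=0$, the first term is at most $G_j/2$ by the definition of $G_j$. Otherwise $nh\ge T$, and it is at most $2Me^{-\gamma T/2}G_j=G_j/2$. This closes the induction. The hypotheses persist when the starting step is moved forward.

(ii) Fix $t>s\ge0$ and $q\in\operatorname{ran}Q$ with $|q|\le r_0$. Along the sequence choose $t_k\to s$ and $t_j\to t$, and start with $e^k=q$. Once $b\le r/2$, all later errors are at most $r$. Lemma 4.5 then shows that $e^j\to\Phi(t,s)q$. Passing to the limit in the assumed bound proves the claim. ∎

At a conditionally unstable equilibrium, the estimate fails for each fixed small step, however accurate the network is. The proof uses a Chetaev function.

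**Proposition 4.7.** *Let $u\equiv\bar u$ be an equilibrium at which $J=QDf(\bar u)|_{\operatorname{ran}Q}$ has an eigenvalue with positive real part. There are $c,C>0$ and a unit vector $q_*$ with the following property. For every NINN satisfying Assumptions 4.1 and 4.2 with $h+\kappa+\delta\le c$, and every $s>C\delta$, the initial error $e^0=sq_*$ leads to $\sup_k|e^k|>c$.*

*Proof.* Choose $\beta>0$ so that $A=J-\beta I$ has an unstable eigenvalue and none on the imaginary axis. Let $\Pi_+$ and $\Pi_-$ be its unstable and stable projections, and put

$$V(q)=2\int_0^\infty\big(|e^{-tA}\Pi_+q|_2^2-|e^{tA}\Pi_-q|_2^2\big)\,dt.$$

Then $DV(q)Aq=2|\Pi_+q|_2^2+2|\Pi_-q|_2^2$, so $DV(q)Jq\ge2\beta V(q)+|q|^2$. Take a unit vector $q_*\in\operatorname{ran}\Pi_+$, so that $V(q_*)>0$.

Suppose $|e^k|\le c$ for all $k$. By (4.3) and Taylor's formula,

$$q^{k+1}=q^k+hJq^k+h\,O(|p^k|+c|q^k|+\delta).$$

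For small $c$, Young's inequality gives

$$V(q^{k+1})\ge(1+2\beta h)V(q^k)+\tfrac h2|q^k|^2-C_1h(|p^k|^2+\delta^2).$$

By (4.2) and convexity, $|p^{k+1}|^2\le\frac34|p^k|^2+8C_0^2(h^2|q^k|^2+\delta^2)$. Hence, for small $c$, the quantity $W_k=V(q^k)-4C_1h|p^k|^2$ satisfies

$$W_{k+1}\ge(1+2\beta h)W_k-C_2h\delta^2.$$

The constants $C_1,C_2$ do not depend on the NINN. If $W_0=s^2V(q_*)$ exceeds $C_2\delta^2/(2\beta)$, then $W_k\to\infty$, a contradiction. ∎

### 4.3. Error Summary

With full, exact observations, Lemma 4.3 gives $|e^{k+1}|\le\frac12|e^k|+\epsilon_{NN}^{1/2}$ for Type 1. By convexity this recovers (1.2) with $\epsilon_1=0$. Estimate (4.6) is its closed counterpart for partial observations.

The factor $1/h$ in (4.6) cannot be removed. Consider $\partial_tu=-u$ and $\partial_tu=-u+(\epsilon_Q/h)\mathbf e$, where $\mathbf e$ is an unobserved coordinate vector. These systems produce the same data, and their time-$h$ maps differ by at most $\epsilon_Q$. Their limiting states are $\epsilon_Q/h$ apart.

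### 4.4. Discrete Dynamics and Convergence Estimates

Consider a network with $n$ layers satisfying (2.3), and the Type 1 feedback

$$w_{\ell+1}=w_\ell+\tau f_{NN}(w_\ell,\ell\tau)-\tau\mu\chi(w_\ell-v_\ell).$$

Here $w$ and $v$ are compared at the same layer, whereas [2] uses $v_{\ell+1}$. The difference $g_\ell=\chi(w_\ell-v_\ell)$ satisfies $|g_{\ell+1}|\le(|1-\tau\mu|+\tau\widetilde K)|g_\ell|$. So Lemma 4.3 holds with $\rho=K_L(|1-\tau\mu|+\tau\widetilde K)^n$.

All our Type 1 results use the hidden layers only through that lemma. They therefore hold at finite depth with no additional error term.

## 5. Data Assimilation

### 5.1. Lorenz 63

Consider $\dot x=10(y-x)$, $\dot y=x(28-z)-y$, $\dot z=xy-\frac83z$. The following stability facts are classical; see [7, 13].

- If $x$ is observed, (2.1) reads $\dot q_2=-q_2-xq_3$, $\dot q_3=xq_2-\frac83q_3$. Thus $|q|_2$ decays at rate at least one.
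- If $y$ is observed, it reads $\dot q_1=-10q_1$, $\dot q_3=yq_1-\frac83q_3$. This is exponentially stable because $y$ is bounded.
- If only $z$ is observed, then $\det J<0$ at the origin.

So (4.6) holds for every solution in the two cases tested in [2], and Proposition 4.7 applies in the third.

### 5.2. Lorenz 96

Let $d\ge4$ and

$$f_i(x)=(x_{i+1}-x_{i-2})x_{i-1}-x_i+F,\qquad i\in\mathbb Z/d\mathbb Z.$$

All solutions are bounded in forward time, since $\langle f(x),x\rangle=-|x|_2^2+F\sum_ix_i$.

Let $U$ be the set of unobserved sites. Call $U$ *admissible* if no two neighbouring sites are both unobserved and some two neighbouring sites are both observed. In that case $i\mapsto i+1$ maps $U$ into, but not onto, its complement. So at least $\lfloor d/2\rfloor+1$ sites are observed. Equality holds for $U=\{2,4,\dots,2\lceil d/2\rceil-2\}$.

At a point $\bar u$ we have $J=A-I$, where

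$$(Aq)_i=\bar u_{i-1}(q_{i+1}-q_{i-2})+(\bar u_{i+1}-\bar u_{i-2})q_{i-1},\qquad i\in U, \tag{5.1}$$

and $q_j=0$ for $j\notin U$. A *run* is a maximal block of consecutive unobserved sites.

**Lemma 5.1.** *Let $d\ge7$ and $F>0$. Suppose that $U$ contains three consecutive sites, or that observed and unobserved sites alternate. Then at the equilibrium $(F,\dots,F)$ the matrix $A$ has an eigenvalue with real part at least $F/4$.*

*Proof.* We have $A=FB$, where $(Bq)_i=q_{i+1}-q_{i-2}$. For $d\ge7$, the only closed walks of length at most three with steps $+1$ and $-2$ are the triangles on three consecutive sites. Hence $\operatorname{tr}B=\operatorname{tr}B^2=0$. In the first case $\operatorname{tr}B^3<0$, and in the second $-B$ is a permutation matrix. So $B$ is not nilpotent.

Let $\lambda_1,\dots,\lambda_n$ be its nonzero eigenvalues, with real parts $\alpha_j$. Their product is a nonzero integer, so $\sum|\lambda_j|^2\ge n$ by the arithmetic-geometric mean inequality. The two vanishing traces give

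$$\sum\alpha_j=0,\qquad\sum\alpha_j^2=\tfrac12\sum|\lambda_j|^2\ge n/2.$$

Also $|\lambda_j|\le\|B\|\le2$. With $\alpha_*=\max_j\alpha_j$ we get

$$0\le\sum_j(\alpha_*-\alpha_j)(\alpha_j+2)=2n\alpha_*-\sum_j\alpha_j^2.$$

Therefore $\alpha_*\ge1/4$. ∎

The remaining patterns require nonconstant equilibria. Put $c_i=\bar u_{i-1}(\bar u_{i+2}-\bar u_{i-1})$.

**Lemma 5.2.** *Let $d\ge7$. Suppose all runs have length at most two and $\{j,j+1\}$ is a run. If $c_j>3$ and $c_{j+6}\ge-1$, then $A$ has an eigenvalue with real part greater than one.*

*Proof.* Let $m$ be the number of runs of length one, and let $\mathcal I$ be the set of first sites of runs of length two. Put

$$\Pi(\lambda)=\lambda^m\prod_{i\in\mathcal I}(\lambda^2-c_i).$$

By (5.1), the directed graph of $A$ has a two-cycle of weight $c_i$ on each run $\{i,i+1\}$. Every other edge leads from the first site of a run to the last site of the preceding run, across a single observed site. So there is at most one further cycle, and it visits all of $U$. Expanding the determinant shows that $\det(\lambda I-A)-\Pi(\lambda)$ is constant.

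If two neighbouring sites are observed, the long cycle is absent and $\sqrt{c_j}$ is an eigenvalue. Assume therefore that no two are, and suppose that all eigenvalues have real part at most one.

Then $\det(\lambda I-A)$ has nonnegative coefficients as a polynomial in $\lambda-1$, so $\Pi'>0$ on $(1,\infty)$. Hence $\sqrt{c_j}$ is the only root of $\Pi$ there, and it is simple. It follows that $c_i\le1$ for the other $i\in\mathcal I$, and that

$$0>\frac{\lambda\Pi'(\lambda)}{\Pi(\lambda)}=m+\sum_{i\in\mathcal I}\frac{2\lambda^2}{\lambda^2-c_i}\qquad\text{for }1<\lambda<\sqrt{c_j}.$$

For $\lambda$ near one, the term $i=j$ exceeds $-1$ and the other terms of the sum are positive. So $m=0$, and $U$ has period three. But then $j+6\in\mathcal I\setminus\{j\}$, and its term is at least one. This is a contradiction. ∎

Van Kekem and Sterk [8] found numerically that for $d=4$ nonconstant equilibria appear at $F\approx8.899$. We need an explicit family.

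**Lemma 5.3.** *If $4\mid d$ and $F\ge9$, there is an equilibrium of spatial period four with $c_2>3$ and $c_4>-1$.*

*Proof.* For $s\ge5$ let $X=(s+1)/2$ and $Y=(s-1)/(2s)$, and define $b>0$ by

$$4b^2=\Big(1+\frac1{s^2}\Big)\Big(1+\frac{6s}{s^2-2s-1}\Big).$$

Equivalently, $(s^2-2s-1)b^2=(X-Y)(X+Y+1)$. Extend

$$(x_0,x_1,x_2,x_3)=(X+sb,\ Y+b,\ X-sb,\ Y-b)$$

periodically. At this point,

$$f_0-f_2=2b(X+sY-s)=0,\qquad f_1-f_3=2b(X-sY-1)=0,$$

$$\tfrac12(f_0+f_2)=F-(s+1)b^2-(X-Y)Y-X,$$

$$\tfrac12(f_1+f_3)=F-s(s-1)b^2+(X-Y)X-Y.$$

The last two expressions agree by the choice of $b$. So $x$ is an equilibrium for the forcing $F(s)=(s+1)b^2+(X-Y)Y+X$. Since $F(5)=313/35<9$ and $F(s)\to\infty$, every $F\ge9$ occurs.

On $s\ge5$, the number $b^2$ decreases from $143/175$ towards $1/4$, and $2/5\le Y<1/2$. Hence

$$x_0>5.5,\qquad0.9<x_1<1.5,\qquad x_2<0.5,\qquad-0.6<x_3<0.$$

Thus $c_2=x_1(x_0-x_1)>3.6$ and $c_4=x_3(x_2-x_3)>-0.66$. ∎

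**Theorem 5.4.** *(i) Let $d\ge4$ and $F$ be arbitrary, and let $U\ne\emptyset$ be admissible. Let $\ell$ be the greatest number of terms of a progression $i,i+2,\dots$ in $U$, and let $R\ge1$ bound all $|u_i(t)|$. Then for every $r$ the solution $u$ is conditionally stable with $\gamma=1/2$, $M=(2R)^{\ell-1}$ and $r_0=r/M$.*

*(ii) Let $d\ge8$ be a multiple of four and $F\ge9$. If $U$ is not admissible, then Proposition 4.7 applies at some equilibrium.*

*For these $d$ and $F$, an estimate of the form (4.6) therefore holds for every solution if and only if $U$ is admissible. The least possible number of sensors is $d/2+1$.*

*Proof.* (i) An infinite progression with step two meets every pair of neighbours, so $\ell$ is finite. Both neighbours of a site $i\in U$ are observed. Inside $D$, equation (2.1) is therefore

$$\dot q_i=-q_i-u_{i-1}(t)q_{i-2},\qquad i\in U.$$

The Picard series for $e^tq(t)$ ends after $\ell$ terms, and so

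$$|\Phi(s+t,s)q|\le e^{-t}\sum_{n<\ell}\frac{(Rt)^n}{n!}|q|\le(2R)^{\ell-1}e^{-t/2}|q|.$$

For $|q|\le r/M$, this bound keeps $u+q$ inside $D$.

(ii) If Lemma 5.1 applies, use $F/4>1$. Otherwise all runs have length at most two, and some run $\{j,j+1\}$ exists. Shift the equilibrium of Lemma 5.3 so that $c_j>3$. Then $c_{j+6}=c_{j+2}>-1$, and Lemma 5.2 applies. ∎

The mechanism in (i) is that the unobserved sites contain no feedback cycle. It is due to Fiedler, Mochizuki, Kurosawa and Saito [5], who also prove necessity when all nonlinearities on a given graph are allowed. Part (ii) proves necessity for the single Lorenz 96 vector field.

**Remark 5.5.** (a) In the maximum norm, the constants in (4.6) depend on $R$, $r$ and $\ell$, but not otherwise on $d$. For example, if $5\mid d$, observing three of every five sites allows $\ell=2$.

(b) The Euclidean squeezing inequality of [14] cannot reach these patterns. If two unobserved sites are at distance one or two, a sum or difference $q$ of their coordinate vectors has $\langle q,Jq\rangle=F-2$ at the constant equilibrium ($d\ge5$). For $F>2$ and small $h$, the map $Q\,DS$ then expands $q$. So that inequality forces $|U|\le d/3$.

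(c) The patterns with 20 and 13 sensors used in [2] both fall under Lemma 5.1. This rules out a guarantee for all solutions. It does not decide the behaviour of typical ones.

### 5.3. Lorenz 96 with Three Sensors

The obstruction above belongs to the feedback laws of section 3, and a different Type 1 target avoids it. The equation for $u_{i-1}$ contains $u_i$ with coefficient $u_{i-2}$, a fact used for identifiability in [11]. The corrections made at site $i-1$ therefore measure the error at site $i$. We exploit this on nested time scales, in the spirit of cascade observers [4].

Use the maximum norm and observe only sites $1,2,3$. Let $|u(t)|\le R$ for $t\ge0$, take $D=[-R-2,R+2]^d$, and let $\operatorname{cl}$ denote truncation to $[-R-1,R+1]$.

Fix $\nu\in(0,1]$ and $\bar\tau\in(0,1/4]$, and write $\tau_i=n_ih$. Let $n_d$ be the largest power of two with $\tau_d\le\bar\tau$. For $i=d,\dots,5$, let $n_{i-1}$ be the largest power of two with $\tau_{i-1}\le\tau_i^3$. Put $n_3=1$. For small $h$ these positive integers exist, and $\tau_4,\dots,\tau_d$ are bounded below independently of $h$.

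The target $a^k$ is computed in increasing order of sites. Sites $i\le3$ count as *corrected* at every step, with $a_i^k=\operatorname{cl}(y_i^k)$. A site $i\ge4$ is *corrected* at step $k$ if:

- **(C1)** $k$ is a positive multiple of $n_i$;
- **(C2)** site $i-1$ was corrected at every multiple of $n_{i-1}$ in $[k-n_i,k]$;
- **(C3)** $|a_{i-2}^k|\ge\nu$.

In that case

$$a_i^k=\operatorname{cl}\Big(\hat u_i^k+\frac1{\tau_i\,a_{i-2}^k}\sum_{j=k-n_i+1}^k\big(a_{i-1}^j-\hat u_{i-1}^j\big)\Big), \tag{5.2}$$

and otherwise $a_i^k=\operatorname{cl}(\hat u_i^k)$. With running sums and flags, this takes $O(d)$ operations per step.

Call $n\in\{0,1,\dots\}$ *good* if $\min_i|u_i(t)|\ge3\nu$ for some $t\in[n,n+1]$. Put

$$z^k=a^k-u^k,\qquad\mathcal E_k=\max(|z^k|,|e^k|),\qquad m_n=\max\{\mathcal E_k:t_k\in[n,n+1]\}.$$

**Theorem 5.6.** *Let $d\ge4$, $F\in\mathbb R$ and $R>0$. There is $\Gamma\ge1$, depending only on $R$ and $F$, such that for all $\nu,\theta\in(0,1]$ there are $\bar\tau,h_0,\delta_0,C>0$ with the following property.*

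*Use a Type 1 NINN with the target above, with $E=I$, $h\le h_0$, $\rho\le h^2$ and $|\hat u^0|\le R+2$. Suppose $|\mathcal N-S|\le\epsilon$ on $[-R-1,R+1]^d$ and $\delta:=\eta+\epsilon/h\le\delta_0$. Then, for every solution bounded by $R$ and every $n\ge0$,*

$$m_{n+1}\le\lambda_nm_n+C\delta,\qquad\lambda_n=\begin{cases}\theta&\text{if $n$ is good},\\ \Gamma&\text{otherwise}.\end{cases} \tag{5.3}$$

*Proof.* Constants in $O(\cdot)$ depend only on $R$ and $F$. Let $K\ge1$ bound all of them, as well as $|\partial_tu|$. The constant $C\ge1$ may also depend on $d,\nu,\bar\tau$, and may grow from line to line. We require $4K\bar\tau\le\nu$.

*Step 1: one time step.* Lemma 4.3 gives $|\hat u^{k+1}-S(a^k)|\le\epsilon+h^2|a^k-\hat u^k|$. For $\delta\le1$ and small $h$, induction yields $|\hat u^k|\le R+2$, and so $\mathcal E_k\le2R+2$. Taylor's formula for the difference of two solutions gives

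$$e^{k+1}=z^k+hg^k,\qquad g^k=f(a^k)-f(u^k)+O(h\mathcal E_k+\delta)=O(\mathcal E_k+\delta). \tag{5.4}$$

If site $i$ is not corrected at step $k+1$, then

$$z_i^{k+1}-z_i^k=h\,O\big(\max(\mathcal E_k,\mathcal E_{k+1})+\delta\big). \tag{5.5}$$

When the truncation is inactive, this is (5.4). When it is active, $\mathcal E_{k+1}\ge1$ and $|a_i^{k+1}-a_i^k|\le|\hat u_i^{k+1}-a_i^k|=O(h)$, so (5.5) holds again.

*Step 2: every correction is accurate.* Let site $i\ge4$ be corrected at step $k$, and let $m$ be the maximum of $\mathcal E_j$ over $j\ge0$ with $t_j\in[t_k-2\tau_i,t_k]$. We claim that

$$|z_i^k|\le K\tau_im/\nu+C\delta. \tag{5.6}$$

We use induction on $i$. Repeated use of (C2) shows that each site $l$ with $4\le l<i$ was corrected at all multiples of $n_l$ in $[k-n_i,k]$. Since $2\tau_l\le\tau_i$, the induction hypothesis and (5.5) give $|z_l^j|\le2K\tau_lm/\nu+C\delta$ on that range. Moreover $\tau_l\le\bar\tau\tau_i^2$, and the errors at observed sites are at most $\eta$. Hence

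$$|z_l^j|\le\zeta:=\tau_i^2m+C\delta\qquad(1\le l<i,\ \ k-n_i\le j\le k).$$

Now let $k-n_i\le j<k$. We have the identity

$$f_{i-1}(a^j)-f_{i-1}(u^j)=u_{i-2}^j(z_i^j-z_{i-3}^j)+(a_i^j-a_{i-3}^j)z_{i-2}^j-z_{i-1}^j.$$

Site $i$ is not corrected strictly between steps $k-n_i$ and $k$. So (5.4) and (5.5) give $z_i^j=e_i^k+O(\tau_i(m+\delta))$. Also $u_{i-2}^j=a_{i-2}^k+O(\tau_i+\zeta)$. Using $m\le2R+2$ and $h\le\tau_i$, we obtain

$$g_{i-1}^j=a_{i-2}^ke_i^k+O(\zeta+\tau_im+\delta).$$

By (5.4), $a^{j+1}-\hat u^{j+1}=z^{j+1}-z^j-hg^j$. Summing component $i-1$ gives

$$\frac1{\tau_i}\sum_{j=k-n_i+1}^k(a_{i-1}^j-\hat u_{i-1}^j)=-a_{i-2}^ke_i^k+O(\tau_im+C\delta).$$

The implied constant depends on neither $i$ nor $K$, since $K$ entered only through the restriction on $\bar\tau$. Insert this into (5.2) and use (C3). Truncation does not increase the error, so (5.6) follows.

*Step 3: a good interval contains a full correction.* If $n$ is good, there is an interval $[s,s+4\tau_d]\subset[n,n+1]$ on which all $|u_l|\ge2\nu$. Take $\bar\tau$, and then $\delta_0$, so small that $\delta_0\le\nu$ and the right side of (5.6) is always at most $\nu$.

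We show by induction on $i\ge4$ that site $i$ is corrected at every multiple $k$ of $n_i$ with $t_k\in[s+2\tau_i,s+4\tau_d]$. Condition (C1) is clear. Condition (C2) is automatic for $i=4$, and otherwise follows from the induction hypothesis and $2\tau_{i-1}\le\tau_i$. Site $i-2$ is then corrected at step $k$, so $|z_{i-2}^k|\le\nu$, which gives (C3).

In particular, all sites are corrected at some common time in $[s+2\tau_d,s+3\tau_d]$.

*Step 4: the recursion.* Put $b=(K\bar\tau/\nu)(m_n+m_{n+1})+C\delta$, and let $t_j\in[n+2\tau_d,n+2]$. A corrected site has $|z_i^j|\le b$ by Step 2. Any other site has $|z_i^j|\le|e_i^j|$. Thus

$$\mathcal E_j\le\max\big\{b,\ |z^{j-1}|+Kh(\mathcal E_{j-1}+\delta)\big\}. \tag{5.7}$$

Iterating from any $k$ with $t_k\in[n+2\tau_d,n+1]$ gives

$$m_{n+1}\le e^{2K}(\mathcal E_k+b+\delta).$$

Require also that $3e^{2K}K\bar\tau/\nu\le\theta/2$. The bound $\mathcal E_k\le m_n$ then yields $m_{n+1}\le2e^{2K}m_n+C\delta$. We take $\Gamma=2e^{2K}$.

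If $n$ is good, Step 3 lets us choose $k$ so that all sites are corrected at step $k-1$. Then $|z^{k-1}|\le b$, and (5.7) gives $\mathcal E_k\le2b$. Hence $m_{n+1}\le\frac\theta2(m_n+m_{n+1})+C\delta$, which implies (5.3). ∎

**Corollary 5.7.** *Let $\gamma>0$ be arbitrary, and consider the NINNs of Theorem 5.6.*

*(i) Suppose that, for some $\nu$ and $L$, every $L$ consecutive nonnegative integers include a good one. Then $\theta$ can be chosen so that*

$$|e^k|\le C\big(e^{-\gamma t_k}+\eta+\epsilon/h\big)\qquad\text{for all }k\ge0.$$

*(ii) Let $\pi$ be an ergodic invariant probability measure that is not carried by a hyperplane $\{x_i=0\}$. Then $R,\nu,\theta$ can be chosen so that, for $\pi$-almost every $u(0)$,*

$$m_n\le H_0(u(0))\,e^{-\gamma n}+H_1(u(n))\,(\eta+\epsilon/h)\qquad\text{for all }n\ge0.$$

*The functions $H_0,H_1$ are finite $\pi$-almost everywhere, and do not depend on $h$, the network or the noise.*

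*Proof.* Iterating (5.3), with empty products equal to one, gives

$$m_n\le(2R+2)\lambda_0\cdots\lambda_{n-1}+C\delta\sum_{j=0}^{n-1}\lambda_{n-j}\cdots\lambda_{n-1}.$$

(i) Take $\theta=(e^{-\gamma}/\Gamma)^L$. A product of $j$ consecutive factors is then at most $\Gamma^j\theta^{\lfloor j/L\rfloor}\le\theta^{-1}e^{-\gamma j}$.

(ii) The measure lives on the compact global attractor, where the flow is invertible. Let $R$ bound the attractor. The set of orbits with $u_i\equiv0$ is invariant, so it is null by ergodicity and the hypothesis. On other orbits the zeros of $u_i$ are isolated, by analyticity. Invariance and Fubini's theorem give $\pi\{x_i=0\}=0$.

Choose $\nu$ so that $G=\{x:\min_i|x_i|\ge3\nu\}$ has measure greater than $1/2$, and let $\theta=(e^{-\gamma}/\Gamma)^2$. Let $T_j^+(x)$ and $T_j^-(x)$ be the times that the orbit of $x$ spends in $G$ during $[0,j]$ and $[-j,0]$. The number of good unit intervals in a time range is at least the time spent in $G$. So we may take

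$$H_0=(2R+2)\sup_je^{\gamma j}\Gamma^j\theta^{T_j^+},\qquad H_1=C\sum_{j\ge0}\Gamma^j\theta^{T_j^-}.$$

By Birkhoff's theorem, almost everywhere $T_j^\pm\ge j/2$ for all large $j$. Both functions are therefore finite almost everywhere. ∎

In (ii), the law of $H_1(u(n))$ does not depend on $n$. After the transient, the error is thus of order $\eta+\epsilon/h$ in probability, uniformly in time.

## 6. Conclusions

NINNs with frequent partial observations obey a closed error estimate, and conditional stability is the exact requirement for it. For Lorenz 96 with $d=40$ and $F=10$, the feedback laws of section 3, with the gains of Assumption 4.2, need exactly 21 sensors to handle every solution. The target (5.2) needs only three, under the recurrence conditions of Corollary 5.7.

The step size that our proof allows in Theorem 5.6 is doubly exponentially small in $d$, so we make no claim about its practical performance. We also leave open whether Theorem 5.4(ii) extends to $F=8$ or to dimensions not divisible by four.
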